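# House Monotonicity with Weighted Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** When seats have different weights, an apportionment method is *fully house monotone* if no party ever loses weight because a seat is added. Chingoma et al. asked whether this can be combined with proportionality "up to any seat". For envy-freeness up to any seat (WEFX), we show that it can be for two parties and cannot be for any larger number. The same threshold holds for their lower quota axiom WLQ-X-r and, separately, for their upper quota axiom WUQ-X, among *regular* methods. These are the methods that, like the classical ones, round to the nearest integer when all seats have equal weight and all quotas are sufficiently close to integers. For regular methods, the impossibility persists when the permitted error of one seat is multiplied by any constant. In contrast, we give a polynomial-time, fully house monotone extension of Adams' method that guarantees 1/2-WEFX for any number of parties and any votes.

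## 1 Introduction

Two demands have shaped the theory of apportionment. Each party should receive roughly its proportional share, and no party should lose out when there is more to distribute. A failure of the second demand, *house monotonicity*, is known as the Alabama paradox. For identical seats the two demands can be met together: D'Hondt is house monotone and satisfies lower quota, Adams is house monotone and satisfies upper quota, and the quota method has all three properties [1, 2].

Committee chairs and ministries, however, are not identical. Chingoma, Endriss, de Haan, Haret and Maly [5] therefore attach an objective weight to each seat. They show that methods using these weights achieve lower quota, upper quota and envy-freeness *up to any seat*, so that even a light seat would suffice to correct the error. All three of their methods suffer from the Alabama paradox. Picking sequences, which use only the order of the weights, avoid the paradox, but their error is governed by the heaviest seats. Chingoma et al. leave open whether a single method can have both advantages. This paper studies that question.

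**Related work.** Chakraborty, Schmidt-Kraepelin and Suksompong [4] prove that picking sequences derived from divisor methods are house monotone, even for subjective valuations. The Adams sequence is also envy-free up to one seat [3]. Springer, Hajiaghayi and Yami [10] study WEFX and its approximations without monotonicity. Chingoma et al. [5] obtain monotonicity together with their strong axioms when the added seat is no heavier than any existing one.

More is known for *equal* entitlements. The sorted loads of the longest-processing-time rule do not decrease when a job is added [6]. Huang and Teh [7] use this to maintain EFX for identical valuations. They also give online algorithms for subjective valuations that never decrease anyone's value and maintain EFX for two agents and 1/2-EFX in general. An online algorithm may use the order of arrival, whereas an apportionment method must choose one outcome that is consistent with all sub-instances at once.

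Kawase, Mahara, Suksompong and Sumita [8] show that monotonicity is incompatible with Pareto optimality and envy-freeness up to any fixed number of goods. Their result needs subjective valuations, since with objective weights every assignment is Pareto optimal. Like theirs, our impossibility proof adds light items one at a time and tracks integer parts of values.

**Contribution.** We prove three main results.

1. For two parties with arbitrary votes, some fully house monotone method satisfies WEFX and both quota axioms (Theorem 3).
2. For three or more parties, no fully house monotone method satisfies WEFX. No regular one satisfies either quota axiom, even if the permitted error is multiplied by an arbitrary constant (Theorem 5 and Corollary 6).
3. For any number of parties, a new polynomial-time method satisfies full house monotonicity and 1/2-WEFX, and agrees with Adams on seats of equal weight (Theorem 9). No picking sequence guarantees any positive fraction of WEFX.

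**Outline.** Section 2 fixes the model. Section 3 treats two parties, Section 4 proves the impossibility results, and Section 5 presents the new method.

## 2 The Model

We follow the notation of [5]. There are $m$ parties with positive integer votes $\boldsymbol v=(v_1,\dots,v_m)$ summing to $n$. There are $k$ seats with positive integer weights $w_1\ge\dots\ge w_k$ summing to $\omega$. A *seat assignment* $\boldsymbol s$ gives each seat to one party. The *representation* $r_{\boldsymbol s}(p)$, or simply $r(p)$, is the total weight of the seats of party $p$. Its *quota* is $q(p)=\omega v_p/n$. An instance is *unit-weight* if all its seats have the same weight.

A *weighted-seat assignment method* (WSAM) selects one seat assignment for each instance. It may break ties in any way, and we assume neither anonymity nor invariance under scaling. It satisfies a property of assignments if all its outputs do.

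**Definition 1 (full-HM).** A WSAM is *fully house monotone* if, for fixed votes, adding a seat of any weight never decreases the representation of any party.

**Definition 2 (Proportionality up to any seat).** A seat assignment provides

- *WUQ-X* if $r(p)-w_t<q(p)$ whenever $r(p)>q(p)$ and $p$ holds seat $t$;
- *WLQ-X-r* if $r(p)+w_t>q(p)$ whenever $r(p)<q(p)$ and seat $t$ is held by a party $p'$ with $r(p')>q(p')$;
- *$\beta$-WEFX*, for $0<\beta\le1$, if for all parties $p,p'$ and every seat $t$ of $p'$,
$$\frac{r(p)}{v_p}\ \ge\ \beta\cdot\frac{r(p')-w_t}{v_{p'}}.$$

We write WEFX for 1-WEFX.

WEFX implies WUQ-X [5]. To treat all three axioms together, we use a common relaxation. It objects to a seat only if the seat is tiny compared with both its holder's surplus and another party's deficit.

**Definition 3 ($c$-TF).** For an integer $c\ge1$, a seat assignment is *$c$-transfer-free* if there are no parties $p,p'$ and seat $t$ of $p$ such that
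$$r(p)-q(p)>c\,w_t\qquad\text{and}\qquad q(p')-r(p')>c\,w_t .$$

Such a triple violates each of WUQ-X, WLQ-X-r and WEFX. Hence each of these axioms implies $c$-TF for every $c$.

Our last definition concerns unit-weight instances only.

**Definition 4 (Regularity).** A WSAM is *regular* if for all positive integers $a_1,\dots,a_m$ there is an $\varepsilon>0$ with the following property. On every unit-weight instance with $k=\sum_p a_p$ seats and $|kv_p/n-a_p|<\varepsilon$ for all $p$, each party $p$ receives exactly $a_p$ seats.

Regularity follows from two elementary requirements of Balinski and Young [2]. A classical method, viewed as a set-valued function of the vote shares and the house size, is *weakly proportional* if, whenever all quotas are integers, they form its only outcome. It is *complete* if an outcome chosen all along a convergent sequence of vote shares is also chosen at the (positive) limit. Adams, D'Hondt, Sainte-Laguë and the largest remainder method have both properties.

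**Proposition 1.** *A WSAM is regular if (i) on unit-weight instances it selects outcomes of a weakly proportional and complete method, or (ii) it satisfies WEFX on unit-weight instances.*

*Proof.* Suppose regularity fails for $\boldsymbol a$. There are finitely many vectors of seat counts, so some fixed $\boldsymbol b\ne\boldsymbol a$ is returned along a sequence of vote shares converging to $\boldsymbol a/k$.

In case (i), completeness makes $\boldsymbol b$ an outcome at the limit, contradicting weak proportionality. In case (ii), choose $p,p'$ with $b_p\le a_p-1$ and $b_{p'}\ge a_{p'}+1$. WEFX gives $(a_p-1)/v_p\ge a_{p'}/v_{p'}$. In the limit this says $(a_p-1)/a_p\ge1$, a contradiction. ∎

In particular, all three methods proposed in [5] are regular.

## 3 Two Parties

Let $m=2$. Call party $p$ *content* if $r(p)/v_p\ge(r(p')-w_t)/v_{p'}$ for every seat $t$ of the other party $p'$. Thus WEFX says that both parties are content. A party that reaches its quota is content. A content party also stays content if a new seat is created and given to it.

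We first prove an intermediate value property. Its last case uses the familiar maximin argument for identical valuations [9].

**Lemma 2.** *Let $\boldsymbol s,\boldsymbol s'$ be assignments for the same two-party instance, with $r_{\boldsymbol s}(1)\le r_{\boldsymbol s'}(1)$. Suppose party 2 is content in $\boldsymbol s$ and party 1 is content in $\boldsymbol s'$. Then some WEFX assignment $\boldsymbol s^*$ has $r_{\boldsymbol s}(1)\le r_{\boldsymbol s^*}(1)\le r_{\boldsymbol s'}(1)$.*

*Proof.* If $r_{\boldsymbol s}(1)\ge q(1)$, take $\boldsymbol s$. If $r_{\boldsymbol s'}(1)\le q(1)$, take $\boldsymbol s'$. Otherwise $r_{\boldsymbol s}(1)<q(1)<r_{\boldsymbol s'}(1)$, and we let $\boldsymbol s^*$ maximise $\min\{r(1)/v_1,\,r(2)/v_2\}$ over all assignments.

As a function of $r(1)$, this objective strictly increases up to $q(1)$ and strictly decreases afterwards. So $r_{\boldsymbol s^*}(1)$ lies in the required interval. If a party $p$ were not content in $\boldsymbol s^*$ because of seat $t$, moving $t$ to $p$ would leave both ratios strictly above $r_{\boldsymbol s^*}(p)/v_p$. This contradicts the choice of $\boldsymbol s^*$. ∎

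**Theorem 3.** *For two parties, there is a regular WSAM that satisfies full-HM, WEFX, WUQ-X and WLQ-X-r.*

*Proof.* Fix the votes. We choose a WEFX assignment for every multiset $W$ of weights, by induction on its size, starting with the empty assignment. Write $f(W)$ for the representation of party 1, and $W-t$ for $W$ without seat $t$. Full-HM is the condition
$$f(W-t)\ \le\ f(W)\ \le\ f(W-t)+w_t\qquad\text{for every seat }t\text{ of }W. \tag{1}$$

Let $W$ be nonempty, and suppose that all smaller multisets have been given WEFX assignments satisfying (1). Put
$$f^-=\max_t f(W-t),\qquad f^+=\min_t\big(f(W-t)+w_t\big).$$
For distinct seats $t,t'$, the induction hypothesis gives
$$f(W-t)\ \le\ f(W-t-t')+w_{t'}\ \le\ f(W-t')+w_{t'} .$$
The outer inequality is trivial for $t=t'$. Hence $f^-\le f^+$.

Take a seat $t$ attaining $f^-$, and extend the assignment for $W-t$ by giving $t$ to party 2. Then party 2 is content and party 1 has representation $f^-$. Likewise, giving a seat attaining $f^+$ to party 1 yields an assignment in which party 1 is content and has representation $f^+$. Lemma 2 now provides a WEFX assignment with $f^-\le f(W)\le f^+$, which is (1).

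The resulting method is regular by Proposition 1, and WEFX implies WUQ-X. With two parties, the surplus of one equals the deficit of the other, so WUQ-X implies WLQ-X-r. ∎

This construction may inspect exponentially many sub-instances.

## 4 Three or More Parties

For envy-freeness, a third party and nine seats already create a conflict.

**Proposition 4.** *No WSAM for three parties satisfies full-HM and $\beta$-WEFX for any $\beta>127/128$.*

*Proof.* Let $\boldsymbol v=(5,8,8)$, and call parties 2 and 3 *large*. Start with five seats of weight 60. Every party must receive a seat. If the seat counts are not $(1,2,2)$, then a large party has one seat, while party 1 has at least two or the other large party has three. This would require $\beta\le5/8$. So the representations are $(60,120,120)$.

We now add light seats of total weight below 60. By full-HM, each party keeps its number of heavy seats.

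*Add $7,7,7$.* If a large party receives one of these seats, then $r(1)\le74$, which requires $\beta\le(74/5)/(120/8)=74/75$. So $r(1)=81$.

*Add $20,7,7$ instead.* By the same calculation, party 1 receives the seat of weight 20. If it also receives a seat of weight 7, then some large party stays at 120, which requires $\beta\le(120/8)/(80/5)=15/16$. Giving both seats of weight 7 to the same large party requires $\beta\le120/127$. So the representations are $(80,127,127)$.

*Add $20,7,7,7$.* This instance contains both previous ones, so the representations are at least $(81,127,127)$. Each large party needs a light seat, and party 1 needs weight 21 from the other two. The only possibility is $(87,127,127)$, which requires $\beta\le(127/8)/(80/5)=127/128$. ∎

The violation here is small, and one might hope to remove it by allowing an error of a few seats' weight. The next theorem shows that, for regular methods, no constant is enough. The idea is to force a small party to take a sequence of seats whose weights fall just short of multiples of a common unit. Each time, monotonicity forces its representation up to the next unit, while its quota barely moves.

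**Theorem 5.** *Let $m\ge3$ and $c\ge1$. No regular WSAM for $m$ parties satisfies both full-HM and $c$-TF.*

*Proof.* Suppose such a method exists. Put $d=m-1\ge2$ and $C=cd$. If a party exceeds its quota by more than $Cw$, then one of the other $d$ parties falls short by more than $cw$. So every output satisfies the following:
$$\text{if party }p\text{ holds a seat of weight }w,\text{ then }r(p)-q(p)\le Cw. \tag{2}$$

*The instances.* Let $J=(d+1)C+2$ and $U=2^J$. Choose positive integers $z_1,\dots,z_J$ in turn, with partial sums $S_j=z_1+\dots+z_j$ and $S_0=0$, such that
$$z_j\equiv-2^{j-1}\pmod U\qquad\text{and}\qquad z_j>S_{j-1}+(2C+2)U. \tag{3}$$
Write $S=S_J$. Choose a multiple $Q$ of $U$ with $Q>(2dC+1)S$, and a positive integer $L$ such that $h=1+dL$ is at least $2S/U$.

For an integer $H>Q+S$, consider the votes
$$\boldsymbol v=(H+Q,\ LH,\ \dots,\ LH),\qquad n=hH+Q .$$
As $H$ grows, $h\boldsymbol v/n$ converges to $(1,L,\dots,L)$. By regularity, we can fix $H$ so large that $h$ seats of weight $H$ are distributed as $(1,L,\dots,L)$. The votes stay fixed from now on.

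Let $\alpha=v_1/n$, and let $\sigma=(1-\alpha)/d$ be the vote share of each other party. Then
$$\alpha\le\frac2h\le\frac US\le\frac12\qquad\text{and}\qquad\frac1{2d}\le\sigma\le\frac12 .$$

For $0\le u\le Q/U$ and $0\le j\le J$, the instance $I(u,j)$ consists of

- $h$ *heavy* seats of weight $H$,
- $j$ *medium* seats of weights $z_1,\dots,z_j$, and
- $u$ *small* seats of weight $U$.

The medium and small seats have total weight $T=uU+S_j<H$. Comparing with $I(0,0)$, full-HM therefore implies that no party has fewer heavy seats than it has there. So the heavy seats are always distributed as $(1,L,\dots,L)$.

Let $x_p$ be the weight of the medium and small seats held by $p$. Since $\omega=n+T-Q$, we have
$$r(1)-q(1)=x_1-Q-\alpha(T-Q),\qquad r(p)-q(p)=x_p-\sigma(T-Q)\quad(p\ge2). \tag{4}$$

*Step 1: for $j\ge1$, party 1 holds the seat of weight $z_j$ in every $I(u,j)$.*

We use induction on $u$. For $u=0$, equation (4) shows that each party $p\ge2$ exceeds its quota by at least $(Q-S)/(2d)>CS\ge Cz_j$. By (2), none of them holds this seat.

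Now suppose that party 1 holds it in $I(u-1,j)$, but some party $p\ge2$ holds it in $I(u,j)$. Between these instances the total weight grows by $U$ and nobody loses, so $p$ gains at most $U$. In $I(u-1,j)$ we therefore have
$$x_p\ \ge\ z_j-U\ >\ S_{j-1}.$$
In that instance the medium seats of $p$ weigh at most $S_{j-1}$, so $p$ holds a small seat. Applying (2) and (4) there, and using $T-Q\le S_j$, we get
$$z_j-U\ \le\ x_p\ \le\ CU+\tfrac12(S_{j-1}+z_j).$$
This rearranges to $z_j\le S_{j-1}+(2C+2)U$, contradicting (3).

*Step 2: each medium seat pushes party 1 up by a unit.*

Let $y_j$ be the value of $x_1$ in $I(Q/U,j)$. Let $\delta_j$ be the sum of $2^{i-1}$ over those $i$ for which party 1 holds the seat of weight $z_i$ in that instance. By (3), there are integers $N_j$ with
$$y_j=N_jU-\delta_j .$$
We have $\delta_0=0$, and Step 1 gives $2^{j-1}\le\delta_j<2^j$ for $j\ge1$. Hence $\delta_j>\delta_{j-1}$. Full-HM gives $y_j\ge y_{j-1}$, and so $N_j\ge N_{j-1}+1$. As $\delta_J<U$, it follows that
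$$y_J>y_0+(J-1)U. \tag{5}$$

*Step 3: party 1 ends up too far above its quota.*

In $I(Q/U,0)$ we have $T=Q$, and there are no medium seats. By (2) and (4), each party $p\ge2$ has $x_p\le CU$. Thus $y_0\ge Q-dCU$, and (5) yields
$$y_J>Q+(C+1)U .$$
In $I(Q/U,J)$ we have $T-Q=S$. Since $\alpha S\le U$, equation (4) gives $r(1)-q(1)>CU$. But $y_J>Q>S$, so party 1 holds a small seat. This contradicts (2). ∎

Together with Proposition 1 and Theorem 3, this locates the boundary exactly.

**Corollary 6.** *Let $m\ge2$. Each of the following exists if and only if $m=2$:*

1. *a WSAM for $m$ parties satisfying full-HM and WEFX;*
2. *a regular WSAM for $m$ parties satisfying full-HM and WUQ-X;*
3. *a regular WSAM for $m$ parties satisfying full-HM and WLQ-X-r.*

In particular, for three or more parties, every extension of D'Hondt, Adams, Sainte-Laguë or the largest remainder method to weighted seats either suffers from the Alabama paradox or fails all three axioms.

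## 5 Approximate Envy-Freeness

Theorem 5 concerns errors measured in multiples of a seat's weight. We now show that a constant *relative* error is achievable for any number of parties.

This requires using the weights. Suppose that the assignment depends only on the votes and on $k$, as it does for a picking sequence, and take two parties with equal votes. If the holder of seat 1 holds another seat, then making $w_1$ large rules out every $\beta>0$. Otherwise, equal weights give $\beta\le1/(k-2)$, which tends to zero.

Our method modifies the Adams picking sequence. Number the parties so that $v_1\le\dots\le v_m$, independently of the weights. A *turn* of party $p$ is a pair $(p,i)$ with $i\in\{0,1,2,\dots\}$, and its *time* is $i/v_p$. Order the turns by time, breaking ties in favour of the lower-numbered party. Adams' method gives one seat to each of the first $k$ turns.

A *lot* is a set of seats, and its weight is their total weight. The method maintains a pool of lots. Initially every seat is a lot, and we pad the pool with infinitely many empty lots.

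**Definition 5 (Merging method).** In round $p=1,\dots,m-1$, do the following.

1. Place the lots, in non-increasing order of weight, on the turns of parties $p,\dots,m$. The last of these turns with time at most $1/(2v_p)$ is the *pivot*.
2. Merge the lot on the pivot with the lots on $(p,1),(p,2),\dots$.
3. Give party $p$ the heavier of the merged lot and the lot on $(p,0)$, preferring the latter in a tie. Return the other to the pool.

Party $m$ receives all remaining seats.

For $p<m$, the turn $(p,0)$ comes first and the pivot belongs to a party other than $p$. So the two lots compared in step 3 are disjoint.

**Example 1.** Let $\boldsymbol v=(2,3)$ and $\boldsymbol w=(10,2,2,1,1)$. The first five turns belong to parties $1,2,2,1,2$. The Adams sequence thus gives party 1 the seats of weights 10 and 1, and provides only 1/3-WEFX. In the Merging method the pivot is $(2,0)$, and the merged lot has weight $2+1$. Party 1 takes the seat of weight 10, and party 2 gets everything else. If the first seat had weight 2 instead, party 1 would take the merged lot. △

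For the analysis, we also carry out step 1 for $p=m$, where the pivot is $(m,0)$. Let $b_p(x)$ be the weight placed on turn $x$ in round $p$, and let $A_p=b_p(p,0)$ be the largest such weight. Let $\ell_p(0)$ be the weight on the pivot, and let $\ell_p(i)=b_p(p,i)$ for $i\ge1$. Put
$$B_p=\sum_{i\ge1}\ell_p(i),\qquad D_p=\ell_p(0)+B_p .$$
Then $r(p)=\max\{A_p,D_p\}$ for every party, and $r(m)=D_m$.

**Lemma 7.** *Let $p<p'$, and let $x$ be a turn of one of the parties $p',\dots,m$. Then $b_p(x)\le b_{p'}(x)\le A_p$. If the time of $x$ exceeds $1/(2v_p)$, then $b_{p'}(x)=b_p(x)$.*

*Proof.* First let $p'=p+1$. After round $p$, delete the turns of $p$ and put the returned lot on the pivot. Its weight $\min\{A_p,D_p\}$ lies between $\ell_p(0)$ and $A_p$. To restore the order, move this lot forward past all lighter lots, shifting each of them back by one turn. Compared with $b_p$, no turn loses weight, no weight exceeds $A_p$, and nothing changes after the pivot. The general case follows by induction, since $A_p$ and $1/(2v_p)$ are non-increasing in $p$. ∎

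Next we compare the merged lots of different rounds. We do so by integrating over time, a device used for picking sequences by Wu, Zhang and Zhou [11].

**Lemma 8.** *For $p<p'$,*
$$\frac{\max\{D_p/2,\ B_p\}}{v_p}\ \le\ \frac{D_{p'}}{v_{p'}}\ \le\ \frac{A_p+D_p}{v_p}.$$

*Proof.* Let $\rho=v_{p'}/v_p\ge1$. Rescale time so that $(p,i)$ has time $i$ and $(p',j)$ has time $j/\rho$. The pivot of round $p$ is then the last turn with time at most $1/2$, and the pivot of round $p'$ comes no later. Since $b_p$ is non-increasing along the turns, Lemma 7 gives:

- (a) $\ell_{p'}(j)\ge\ell_p(0)$ if $j/\rho\le1/2$;
- (b) $\ell_{p'}(j)\ge\ell_p(i)$ if $j/\rho<i$;
- (c) $\ell_{p'}(j)\le A_p$ for all $j$;
- (d) $\ell_{p'}(j)\le\ell_p(i)$ if $j/\rho>\max\{i,1/2\}$.

For the lower bound, let $g(\tau)=\ell_{p'}(\lfloor\rho\tau\rfloor)$, so that $\int_0^\infty g=D_{p'}/\rho$. By (b), $g\ge\ell_p(i)$ on $[i-1,i)$ for each $i\ge1$. Hence $D_{p'}/\rho\ge B_p$. Also, $g\ge\ell_p(i)$ on $[i/2,(i+1)/2)$ for each $i\ge0$. For $i=0$ this is (a), and for $i\ge1$ it follows from (b), because $(i+1)/2\le i$. Hence $D_{p'}/\rho\ge D_p/2$.

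For the upper bound, split the sum $D_{p'}=\sum_{j\ge0}\ell_{p'}(j)$ in two. There are $1+\lfloor\rho/2\rfloor\le\rho$ indices $j\le\rho/2$. By (c), they contribute at most $\rho A_p$. For $j>\rho/2$ and $\tau\in[(j-1)/\rho,\,j/\rho)$, item (d) gives $\ell_{p'}(j)\le\ell_p(\lfloor\tau\rfloor)$. These intervals are disjoint and have length $1/\rho$, so the remaining indices contribute at most
$$\rho\int_0^\infty\ell_p(\lfloor\tau\rfloor)\,d\tau=\rho D_p .$$
Thus $D_{p'}\le\rho(A_p+D_p)$. ∎

**Theorem 9.** *For any number of parties, the Merging method runs in polynomial time and has the following properties.*

1. *It satisfies full-HM. Moreover, no party loses representation when the weight of a seat increases.*
2. *If party $p'$ holds at least two seats, then $r(p')/v_{p'}\le2\,r(p)/v_p$ for every party $p$. In particular, the method satisfies 1/2-WEFX.*
3. *On unit-weight instances it returns an Adams apportionment.*
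4. *For every instance there is a number $\lambda$ with $|r(p)-\lambda v_p|\le w_1$ for all $p$.*

*Proof.* There are never more than $k$ nonempty lots, so each round needs only its first $k+1$ turns. This gives the running time.

(1) Pad the weight vector with zeros. Adding a seat, or increasing a weight, weakly increases every entry of the sorted vector, and hence every value $b_1(x)$. The turns and pivots depend only on the votes. The values $b_{p+1}$ and $r(p)$ are obtained from $b_p$ by taking sums of fixed entries, minima and maxima, and by sorting. Each of these operations preserves entrywise inequalities. By induction on $p$, no representation decreases.

(2) For any parties $o$ and $p$, we have
$$D_o/v_o\le2\,r(p)/v_p. \tag{6}$$
For $o=p$ this is clear. For $o<p$ it follows from the lower bound in Lemma 8 and $D_p\le r(p)$. For $o>p$ it follows from the upper bound and $A_p+D_p\le2r(p)$.

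Suppose $p'$ holds at least two seats. If $p'<m$, its lot was formed by merging in some round $o\le p'$, so $r(p')=D_o$. If $p'=m$, the same equation holds with $o=m$. Since $v_o\le v_{p'}$, inequality (6) gives
$$r(p')/v_{p'}\le D_o/v_o\le2\,r(p)/v_p .$$
The 1/2-WEFX condition is trivial towards a party with at most one seat.

(3) Suppose that all nonempty lots in round $p<m$ have the same weight. If $B_p=0$, then $D_p=\ell_p(0)\le A_p$. If $B_p>0$, then $A_p=\ell_p(0)$, because the pivot precedes $(p,1)$. In both cases, party $p$ receives weight $A_p+B_p$, which is the weight on its own turns, and the returned lot has weight $\ell_p(0)$. So the weights on all remaining turns are unchanged. By induction, each party receives one seat for each of its turns among the first $k$.

(4) Lemma 7 gives $A_p\le w_1$. Since $r(p)\le A_p+B_p$, we have $r(p)-w_1\le B_p\le D_p$. Using the lower bound of Lemma 8 when $p<p'$, and the upper bound with the roles exchanged when $p>p'$, we obtain
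$$\frac{r(p)-w_1}{v_p}\le\frac{r(p')+w_1}{v_{p'}}\qquad\text{for all }p,p'.$$
Take $\lambda$ to be the minimum of the right-hand side over $p'$. ∎

Summing property 4 over the parties gives $|\omega-\lambda n|\le mw_1$, and hence
$$|r(p)-q(p)|\le(1+mv_p/n)\,w_1 .$$
So, for fixed votes, the shares approach exact proportionality as $w_1/\omega$ tends to zero. The factor 2 in the first sentence of property 2 cannot be improved by any method, as two equal parties and three equal seats show. Like Adams, the Merging method does not satisfy lower quota.

**Table 1.** Monotonicity and envy-freeness for arbitrary votes.

| Method | Parties | full-HM | Guaranteed fraction of WEFX |
|---|---|---|---|
| Adams picking sequence [3, 4] | any number | ✓ | none |
| $\text{Adams}_\omega$ [5] | any number | ✗ | 1 |
| Method of Theorem 3 | two | ✓ | 1 |
| Merging method | any number | ✓ | 1/2 |

## 6 Conclusion and Future Work

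With identical seats, house monotonicity is compatible with quota and with envy-freeness up to one seat. With weighted seats, it is compatible with envy-freeness up to any seat for two parties only. Among regular methods, the same is true of each of the two quota axioms. Yet the weights remain useful to a house monotone method, as the Merging method shows (see Table 1).

Three questions remain open. First, our impossibility results for WUQ-X and WLQ-X-r assume regularity. We do not know whether an irregular method can combine either axiom with full-HM for three or more parties. Second, the best WEFX factor compatible with full-HM for all numbers of parties lies between $1/2$ and $127/128$. Third, we do not know whether the guarantees of Theorem 3 can be achieved in polynomial time.
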